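# Influence Maximization under a Budget of Dependency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study influence maximization when the joint distribution of the live edges may be any distribution within relative entropy $\rho$ of the independent cascade. For a coupling of the known edge probabilities, this relative entropy is the total correlation, so $\rho$ is a budget of dependency. Realistic budgets grow with the network, and the worst case then lies on events too rare to simulate. For every network and budget, we find in polynomial time a single set of $k$ seeds that attains $1-1/e-\epsilon$ of the robust optimum against a logarithmically smaller budget. When $\rho$ is any fixed fraction of its full range, we obtain the same value against the budget $(1-1/e-\epsilon)\rho$, again in polynomial time. Neither constant can be improved in general. The main tool is an additive approximation scheme for the entropic risk of a cascade on arbitrary directed graphs, built from the correlation robust influence function and its extremal coupling. We also determine all risk measures under which the independent cascade remains submodular.

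## 1 Introduction

A campaign on a social network is planned with a model of how influence travels. The probability that one member influences another can often be estimated, but the dependence between such events usually cannot. A planner therefore needs seeds that perform well when the model is wrong about dependence.

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. A random vector $\tilde c\in\{0,1\}^E$ marks the live edges, and $R(\tilde c,S)$ counts the nodes reachable from a seed set $S$ along live edges, including $S$. Under the independent cascade $\theta_{ic}$, each edge $e$ is live independently with probability $p_e>0$. The function $f^{ic}(S)=\mathbb E_{\theta_{ic}}R(\tilde c,S)$ is nondecreasing and submodular, so $k$ greedy seeds attain $1-1/e-\epsilon$ of the optimum [Kempe et al., 2003].

[Chen et al., 2025] replace independence by the worst member of the set $\Theta$ of all couplings of the $p_e$. They show that

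$$f^{corr}(S):=\min_{\theta\in\Theta}\mathbb E_\theta R(\tilde c,S)=\sum_{j\in V}\big[1-\mathrm{dist}_{1-p}(S,j)\big]^+,\tag{1}$$

where edge $e$ has length $1-p_e$. This adversary is very strong, so they propose mixing $f^{corr}$ with $f^{ic}$. A mixture describes a world that is either exactly independent or fully adversarial. It does not describe one that is mildly dependent everywhere.

We bound the amount of dependency itself. Let $D(\theta)$ be the relative entropy of $\theta$ with respect to $\theta_{ic}$, and consider

$$\mathrm{OPT}_\rho:=\max_{|S|=k}f^\rho(S),\qquad f^\rho(S):=\min_{\theta:\,D(\theta)\le\rho}\mathbb E_\theta R(\tilde c,S).\qquad\text{(Entropy Robust Influence Maximization)}$$

The quantity $D(\theta)$ is the total correlation of the edges plus the relative entropies of their marginals. The ball thus contains every coupling in $\Theta$ of total correlation at most $\rho$, and it also allows for errors in the $p_e$. Put

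$$w_e:=-\log(1-p_e),\qquad W:=\sum_e w_e .$$

A budget of $W$ lets the adversary kill every edge, so the full range of $\rho$ is $[0,W]$.

Two difficulties arise. First, a minimum of submodular functions is inapproximable in general. Second, even local dependence is expensive: if edges of probability $1/2$ are correlated in disjoint pairs by a fixed amount, then $D(\theta)$ is of order $W$. At such budgets the worst distribution is concentrated on realizations that are exponentially rare under $\theta_{ic}$.

### 1.1 Contributions

Write $\gamma:=1-1/e$. Our results are as follows.

1. In Section 3.1, we sandwich the Lagrangian of $f^\rho$ between two expected maximum flows. Their edge capacities differ by a logarithmic factor.

2. In Section 3.2, we give a polynomial time scheme that computes $-\log\mathbb E_{\theta_{ic}}e^{-\beta R(\tilde c,S)}$ within $\epsilon W$ on every directed graph, with no assumption on degrees, cycles or criticality. This is the main technical result. It optimizes over edge lengths in (1) and rounds with the coupling that attains (1).

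3. In Section 4, we find $k$ seeds with $f^{\rho'}(S)\ge(\gamma-\epsilon)\mathrm{OPT}_\rho$ for the budgets $\rho'$ in Table 1. We show that neither occurrence of $\gamma$ can be improved in general.

4. In Section 5, we characterize the risk measures that preserve submodularity under the independent cascade. Apart from the best case, they are exactly the mixtures of risk-averse entropic measures and their limits.

| Range of $\rho$ | Budget $\rho'$ withstood | Method |
|---|---|---|
| all | $\Omega_\epsilon\big(\rho/\log(2+n/\rho)\big)$ | maximum flows |
| $\Omega(W)$ | $(\gamma-\epsilon)\rho$ | Algorithm 1 |
| $O(\log n)$ | $(\gamma-\epsilon)\rho$ | simulation |

Table 1: Polynomial time guarantees for fixed $\epsilon$. The value is $(\gamma-\epsilon)\mathrm{OPT}_\rho$ in each row.

## 2 Related Work and Preliminaries

Earlier guarantees for robust and risk-averse seeding mostly relax the decision. [He and Kempe, 2016] handle a finite family of models with logarithmically more seeds. [Staib et al., 2019] handle a $\chi^2$ ball around an empirical distribution and return a lottery over seed sets. Conditional value at risk is not submodular [Maehara, 2015], and [Ohsaka and Yoshida, 2017] likewise optimize it over portfolios of seed sets. We know of no published guarantee for one set of $k$ seeds against a divergence ball around the independent cascade.

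Our evaluation problem is a form of two-terminal unreliability, whose relative approximation is #BIS-hard [Feng and Guo, 2024]. The closest algorithmic work is [Liu and Yin, 2026]. They approximate logarithms of log-supermodular sums through a concave relaxation driven by logistic noise, with the variables in a fixed order. We use the same noise. However, the event of disconnection is not log-supermodular in the edge variables, and on graphs with cycles our rounding needs an order that depends on the solution being computed. Our recursive simulation of gradient steps follows ideas in [Lan and Zhou, 2021] and [Zhang and Jaillet, 2025].

Proofs not given in the text are in the Appendix. Algorithms are randomized and succeed with high probability. Real arithmetic, logarithms, exponentials and uniform draws have unit cost.

### 2.1 Entropic Influence and Submodularity

For $\beta>0$, define

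$$U_\beta(S):=-\log\mathbb E_{\theta_{ic}}e^{-\beta R(\tilde c,S)},\qquad F_\beta(S):=U_\beta(S)/\beta.\qquad\text{(Entropic Influence Function)}$$

Then $F_\beta$ is nonincreasing in $\beta$, and we write $F_\infty$ for its limit. The following dualities are standard (see [Ahmadi-Javid, 2012]). For $\rho>0$,

$$F_\beta(S)=\min_\theta\Big\{\mathbb E_\theta R(\tilde c,S)+\frac{D(\theta)}\beta\Big\},\qquad f^\rho(S)=\max_{\beta\in(0,\infty]}\Big\{F_\beta(S)-\frac\rho\beta\Big\}.\tag{2}$$

The minimum is attained by the *tilted distribution* $\theta\propto\theta_{ic}\,e^{-\beta R}$.

The next lemma restates a known percolation inequality.

**Lemma 1** *The function $U_\beta$ is nondecreasing and submodular.*

*Proof.* Monotonicity is clear. For independent percolation on a directed graph and sets $X,Y$ not containing a node $s$,

$$\mathbb P(s\not\to X)\,\mathbb P(s\not\to Y)\le\mathbb P(s\not\to X\cup Y)\,\mathbb P(s\not\to X\cap Y).$$

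This is inequality (17) of [van den Berg et al., 2006], the directed form of an inequality of van den Berg and Kahn. Reverse all edges of $G$, and add a node $s$ with an edge of probability $1-e^{-\beta}$ to every node. Then $\mathbb P(s\not\to X)=e^{-U_\beta(X)}$. ∎

Lemma 1 does not by itself give an efficient algorithm, because direct simulation can need about $e^{U_\beta(S)}$ samples.

## 3 The Entropic Influence Function

### 3.1 Comparison with Maximum Flow

Replace each edge with $1/2<p_e<1$ by parallel edges of probability at most $1/2$ and the same total weight $w_e$. This does not change the law of $R$. Let $\mathrm{cut}(c,X)$ count the live edges leaving $X$, with value $\infty$ if an edge of probability one leaves $X$. Define

$$g^\lambda(S):=\mathbb E_{\theta_{ic}}\min_{X\supseteq S}\big\{|X|+\lambda\,\mathrm{cut}(\tilde c,X)\big\}.$$

The minimum equals a maximum flow from $S$ in which every node absorbs at most one unit and each uncertain live edge has capacity $\lambda$. It is nondecreasing and submodular in $S$, being the minimum of a submodular function over supersets. Since $g^\lambda$ is the mean of a quantity in $[0,n]$, it is easy to estimate.

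**Theorem 1** *Let $\beta,\epsilon>0$ and $0<\eta\le\min(1/6,\epsilon\beta/4)$. Put $\lambda_1=e^{-3/\epsilon}/\beta$ and $\lambda_2=2\log(1/\eta)/\beta$. For every network and seed set,*

$$\frac{g^{\lambda_1}(S)}{1+\epsilon}\le F_\beta(S)\le(1+\epsilon)\,g^{\lambda_2}(S).$$

### 3.2 An Approximation Scheme

In this subsection all $p_e<1$. We write $U=U_\beta$ and $N=n+m+\beta+W+1/W$.

**Theorem 2** *Let $0<\epsilon<1/2$. On every directed graph:*

*(a) for any $S$, the value $U(S)$ can be computed within $\epsilon W$ in time $N^{\tilde O(\epsilon^{-3})}$;*

*(b) a set $S$ of $k$ nodes with $U(S)\ge\gamma\max_{|S'|=k}U(S')-\epsilon W$ can be found in time $N^{\tilde O(\epsilon^{-9})}$.*

The scheme first makes the entropy linear. Give each edge an independent *price* $\kappa_e\ge0$ with

$$\mathbb P(\kappa_e>t)=\frac{p_ee^{-t}}{1-p_e+p_ee^{-t}}\qquad(t\ge0).$$

Then $\mathbb P(\kappa_e>0)=p_e$ and $\mathbb E\kappa_e=w_e$. An *online rule* examines the edges one at a time. On seeing $\kappa_e$, it either keeps the edge ($c_e=1$) or pays $\kappa_e$ to cut it ($c_e=0$). Its order and decisions may depend on the prices already seen and on independent randomness. The next lemma is a form of the sequential perturbation identity of [Hazan and Jaakkola, 2012].

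**Lemma 2** *Let $J:\{0,1\}^E\to\mathbb R$ be nondecreasing. Every online rule satisfies*

$$\mathbb E[\kappa\cdot(1-c)+J(c)]\ge-\log\mathbb E_{\theta_{ic}}e^{-J(\tilde c)}.$$

*However the order is chosen, equality is attained by decisions that depend only on the order and prices seen so far.*

Next we relax cuts to lengths $y\in\mathbb R_+^E$ and seed sets to vectors $\pi\in[0,1]^V$. Put

$$a_j:=\max_{i\in V}\big[\pi_i-\mathrm{dist}_y(i,j)\big]^+,\qquad\Psi(\pi,y):=\beta\sum_ja_j.$$

Thus $\Psi(1_S,1-p)=\beta f^{corr}(S)$ and $\Psi(1_S,1-c)=\beta R(c,S)$. The function $\Psi$ is nonincreasing in $y$.

For each $j$ with $a_j>0$, send $\beta$ units of flow along a simple path attaining $a_j$, breaking ties by a fixed rule. Let $s_i$ be the flow that starts at $i$, and $\varphi_e$ the flow on $e$. Both lie in $[0,\beta n]$, and $\varphi_e=0$ if $y_e\ge1$. Reusing the same paths at any $(\pi',y')$ gives

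$$\Psi(\pi',y')\ge\Psi(\pi,y)+s\cdot(\pi'-\pi)-\varphi\cdot(y'-y).\tag{3}$$

Lengths can be rounded to online cuts if $a_i$ is known when the edges out of $i$ are examined. We therefore examine edges in the order of Dijkstra's algorithm. This order depends on the lengths, but if every length is at least $\delta=1/H$, it need only be updated $H+1$ times. Fix an integer $H\ge2$ and set

$$\Lambda_e=w_e+\log H,\qquad K=\lceil H^2(3+\log H)^2\rceil,\qquad B=\beta n+\max_e\Lambda_e.$$

Let $T$ be the least integer with $2B/\sqrt T\le\min(1,\delta W/m)$.

**Algorithm 1** (input $\pi$). For stages $h=0,\dots,H$:

1. *Select.* Compute the $a_i$ using only the edges that already have lengths. Select every previously unselected node with $a_i\ge1-h\delta$. Let $E_h$ be the edges out of these nodes, in a fixed order. Draw $r^*$ uniformly from $\{1,\dots,K\}$.

2. *Propose.* For each $e\in E_h$ in turn, see $\kappa_e$ and form proposals $x_e^1,\dots,x_e^K$. If $\kappa_e=0$, all equal $1$. Otherwise $x_e^1=1$, and $x_e^{r+1}$ is the projection onto $[\delta,1]$ of
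$$x_e^r-\frac{\kappa_e-\hat\varphi_e^{\,r}}{(\kappa_e+\Lambda_e+1)\sqrt K},$$
where $\hat\varphi_e^{\,r}$ comes from the trial described below. Adopt $x_e=x_e^{r^*}$.

3. *Correct.* Start with $\ell^1=0$ on $E_h$. For $t=1,\dots,T$, give $E_h$ the lengths $x+\ell^t$, simulate all later stages with fresh prices and randomness, and call the final flow $\varphi^t$. Update
$$\ell_e^{t+1}=\Big[\ell_e^t+\frac{\varphi_e^t-\Lambda_e}{B\sqrt T}\Big]^+.$$
Then draw $t$ uniformly from $\{1,\dots,T\}$, and fix $\ell=\ell^t$ and $y=x+\ell$ on $E_h$.

Return $s$, $\varphi$ and the cost $C=\kappa\cdot x+\Lambda\cdot\ell+\Psi(\pi,y)$.

*Trial $r$ for edge $e$* ($1\le r\le K$). Draw fresh prices for the edges of $E_h$ after $e$, and form their first $r$ proposals by Step 2. Run the loop of Step 3 with $x=x^r$ on all of $E_h$, and return $\hat\varphi_e^{\,r}=\frac1T\sum_t\varphi_e^t$.

The recursion is well founded, since the first $r$ proposals use only trials of index below $r$. Step 3 keeps the gradient estimates bounded when degrees are large.

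**Proposition 1** *Algorithm 1 runs in time $N^{O(HK)}$. The means $\bar C=\mathbb EC$ and $\bar s=\mathbb Es$ satisfy*

$$\int_0^1U(\{i:\pi_i>q\})\,dq\le\bar C+\delta W,\tag{4}$$

$$U(X)\ge\bar C+\bar s\cdot(1_X-\pi)-3\delta W\qquad\text{for every }X\subseteq V.\tag{5}$$

Inequality (4) is proved by rounding with one uniform threshold, as in the extremal coupling of [Chen et al., 2025, Corollary 4]. Inequality (5) uses the freedom of order in Lemma 2: the optimal adversary for $X$ can follow whichever order the algorithm produces.

**Remark 1** The proof of Theorem 2(a) is unchanged if each node $j$ has its own weight $\beta_j\ge0$. Placing a large weight on one node approximates the two-terminal unreliability of any directed graph within a factor $e^{\epsilon W}$, in polynomial time for fixed $\epsilon$.

## 4 Optimization

From now on, $N$ denotes the length of the input plus $1/\rho$.

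**Theorem 3** *Fix $0<\epsilon<1/2$. For every network, $k\ge1$ and $\rho>0$, one can find a set $S$ of $k$ nodes with*

$$f^{\rho'}(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}_\rho$$

*in each of the following ways:*

*(a) with $\rho'=c_\epsilon\,\rho/\log(2+n/\rho)$, in time $N^{O(1)}$, where $c_\epsilon>0$ depends only on $\epsilon$;*

*(b) with $\rho'=(1-1/e-\epsilon)\rho$, in time $N^{\tilde O((1+W/(\epsilon\rho))^9)}$;*

*(c) with $\rho'=(1-1/e-\epsilon)\rho$, in time $N^{O(1)}e^{O(\rho/\epsilon)}$.*

Part (c) needs only Lemma 1 and simulation. Parts (a) and (b) rest on Theorems 1 and 2, and they cover the budgets that simulation cannot reach. In all three parts the adversary moves after seeing $S$.

The factor $1-1/e$ in the value cannot be improved, even with $\rho'=0$. Indeed, when all $p_e=1$ we have $f^\rho=f^{ic}$, and the problem contains maximum coverage [Feige, 1998]. The same constant is a threshold for the budget, beyond which essentially no approximation is possible.

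**Theorem 4** *Fix rational $\rho>0$ and $\epsilon\in(0,1)$. It is NP-hard to find a set $S$ of $k$ nodes with $f^{(1-1/e+\epsilon)\rho}(S)\ge n^{-1+\epsilon}\,\mathrm{OPT}_\rho$.*

## 5 Risk Measures and Submodularity

One may ask whether an objective other than $F_\beta$ would serve as well. Call $\Phi$ a *risk measure* if it assigns a real number to each bounded nonnegative integer-valued random variable, depends only on its law, is monotone, and satisfies $\Phi(0)=0$ and $\Phi(X+1)=\Phi(X)+1$. Value at risk and conditional value at risk are examples.

Let $\Phi_\beta(X)=-\beta^{-1}\log\mathbb Ee^{-\beta X}$. At $\beta=0,\infty,-\infty$, interpret this as the mean, the minimum and the maximum, respectively.

**Theorem 5** *For a risk measure $\Phi$, the function $S\mapsto\Phi(R(\tilde c,S))$ is submodular on every independent cascade network if and only if $\Phi=\int\Phi_\beta\,d\mu(\beta)$ for a probability measure $\mu$ on $[0,\infty]\cup\{-\infty\}$.*

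The loss of submodularity under conditional value at risk, discussed in [Chen et al., 2025, Section 6.3], is therefore one instance of a general fact. The next example shows why we let the marginals move.

**Example 1** Let $F^\Theta_\beta$ be the minimum in (2) restricted to $\Theta$. Write $d\theta/d\theta_{ic}=1+\psi$. The restriction says that $\psi$ is orthogonal to all affine functions of $\tilde c$. Let $\Pi$ be the projection onto such functions $\psi$. Since $D(\theta)=(\frac12+o(1))\mathbb E\psi^2$ near $\theta_{ic}$, we have, as $\beta\to0$,

$$F_\beta^\Theta(S)=f^{ic}(S)-\tfrac\beta2\,\mathbb E(\Pi R)^2+o(\beta).$$

Take edges $r\to u$, $r\to v$, $x\to y$, with states $c_1,c_2,c_3$ and probabilities $\frac12,\frac12,\frac14$. Add the sure edges $u\to x$, $v\to x$, $u\to a$, $y\to a$, $v\to b$ and $y\to b$. The indicators that $r$ reaches $a$ and $b$ are $I_a=c_1+c_2c_3-c_1c_2c_3$ and $I_b=c_2+c_1c_3-c_1c_2c_3$. Expanding in centered variables gives $\mathbb E[\Pi I_a\,\Pi I_b]=\frac1{256}-\frac3{128}+\frac3{256}=-\frac1{128}$. Hence

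$$F_\beta^\Theta(\{r,a\})+F_\beta^\Theta(\{r,b\})-F_\beta^\Theta(\{r\})-F_\beta^\Theta(\{r,a,b\})=-\frac\beta{128}+o(\beta),$$

and submodularity fails for small $\beta$.

## 6 Conclusions and Extensions

The guarantee $1-1/e$ survives a budget of dependency, with no extra seeds and no lottery, even when the worst case is exponentially rare. The algorithm behind Theorem 3(a) needs only maximum flows on sampled graphs. The exponent in Theorem 3(b) is far too large for practice.

Two questions remain open. We do not know whether the optimal budget $(\gamma-\epsilon)\rho$ is attainable in polynomial time when $\log n\ll\rho\ll W$. We also do not know the approximability of the problem in which the marginals are held exactly.

## Appendix

### A Proof of Theorem 1

**Left inequality.** We use a sequential coupling in the manner of [Marton, 1996]. Fix $b>0$ and let $\theta\propto\theta_{ic}e^{-bR}$. Reveal $c'\sim\theta$ by repeatedly examining an edge whose tail is known to be reached. Let $X$ be the final reached set. For an examined edge $e$ that is dead, let $Y_e$ be the set of nodes that making $e$ live would add to $X$.

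When an edge $e$ with $p=p_e\le1/2$ is examined, its conditional probability of being live is

$$q=\frac{pr}{1-p+pr},\qquad r=\mathbb E_\theta\big[e^{-b|Y_e|}\mid\text{history},\,c'_e=0\big]\le1.$$

If it is dead, *mark* it with probability $(p-q)/(1-q)$, using a fresh coin. Let $c$ be $c'$ with the marked edges made live. Each examined edge is live in $c$ with conditional probability $p_e$. Once the exploration ends, $R$ is determined, so the remaining edges have their independent law. Hence $c\sim\theta_{ic}$.

Enlarge $X$ by $Y_e$ for every marked edge with $|Y_e|\le1/b$. The only edges live in $c$ that can leave the enlarged set are the other marked edges. Using $\min(1,z)\le2(1-e^{-z})$,

$$g^{1/b}(S)\le\mathbb E|X|+\frac1b\,\mathbb E\sum_{e\text{ marked}}\min(1,b|Y_e|)\le\mathbb E|X|+\frac2b\,\mathbb E\sum_{e\text{ examined},\,p_e<1}(p-q)(1-r).$$

Now $p-q\ge p(1-p)(1-r)$. For $q\le p\le1/2$, Taylor's theorem bounds the binary relative entropy by $\mathrm{kl}(q,p)\ge(p-q)^2/(2p(1-p))$. Thus $(p-q)(1-r)\le2\,\mathrm{kl}(q,p)$. By the chain rule for relative entropy and (2),

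$$g^{1/b}(S)\le\mathbb E_\theta R+\frac{4D(\theta)}b=F_b(S)+\frac{3D(\theta)}b=F_b(S)-3b\,\frac{d}{db}F_b(S).$$

Average this with respect to $db/b$ over $[\beta,e^{3/\epsilon}\beta]$, which has measure $3/\epsilon$. On that interval $g^{\lambda_1}\le g^{1/b}$ and $0\le F_b\le F_\beta$. We obtain $g^{\lambda_1}\le F_\beta+\epsilon F_\beta$.

**Right inequality.** Multiply every $p_e<1$ by $t\le1$, and let $P_t(X)$ be the probability that the reached set is $X$. If a sure edge leaves $X$, this is zero. Otherwise

$$P_t(X)=h_t(X)\prod_{e\text{ leaving }X}(1-tp_e),$$

where $h_t(X)$ is the probability that $S$ reaches all of $X$ within $X$.

The function $h_t$ is nondecreasing in $t$. For $t'\le t$, thinning the edges preserves a given spanning forest with probability at least $(t'/t)^{|X|}$. Hence $h_{1-\eta}(X)\le e^{4\eta|X|}h_{1-3\eta}(X)$, as $\eta\le1/6$. For $p\le1/2$ we also have $(1-p+\eta p)^2\le(1-p)(1-p+3\eta p)$. Together,

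$$P_{1-\eta}(X)^2\le e^{4\eta|X|}\,P_1(X)\,P_{1-3\eta}(X).$$

By Cauchy–Schwarz,

$$\sum_XP_{1-\eta}(X)\,e^{-(\beta/2+2\eta)|X|}\le e^{-U_\beta(S)/2}.$$

We bound the left side from below by the thinning argument of [Aizenman et al., 1983]. Draw $c\sim\theta_{ic}$, let $X^*$ attain the minimum defining $g^{\lambda_2}$, and delete each uncertain live edge with probability $\eta$. With probability $\eta^{\mathrm{cut}(c,X^*)}$ no live edge leaves $X^*$. By Jensen's inequality, the left side is at least

$$\exp\big(-(\beta/2+2\eta)\,\mathbb E|X^*|-\log(1/\eta)\,\mathbb E\,\mathrm{cut}(c,X^*)\big).$$

Since $4\eta\le\epsilon\beta$, this gives $U_\beta(S)\le(1+\epsilon)\beta g^{\lambda_2}(S)$. ∎

### B Proofs for Section 3.2

#### B.1 Proof of Lemma 2

Let $\hat J=-\log\mathbb E_{\theta_{ic}}[e^{-J}\mid\text{the edge states decided so far}]$. When $e$ is about to be examined, let $J_0\le J_1$ be the next values of $\hat J$ if $e$ is cut or kept. Integrating the tail of $\kappa_e$ gives

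$$\mathbb E\min(\kappa_e+J_0,\,J_1)=J_0-\log\big(1-p_e+p_ee^{-(J_1-J_0)}\big)=\hat J.$$

So the amount paid plus $\hat J$ is a submartingale. It is a martingale if $e$ is cut exactly when $\kappa_e\le J_1-J_0$. ∎

#### B.2 Proof of Proposition 1

**Running time.** Let $\tau_h$ bound the time for the stages from $h$ on. Let $A_r$ bound the time to form the first $r$ proposals for all edges of stage $h$. Then $A_{r+1}\le(m+1)A_r+mT\tau_{h+1}+\mathrm{poly}(N,T)$. Hence $\tau_h\le N^{O(K)}\tau_{h+1}$, and $\tau_0\le N^{O(HK)}$.

**The value $a_i$ is final when $i$ is selected.** Suppose that at the start of stage $h$ every unselected node has $a_i<1-(h-1)\delta$. This holds for $h=0$. Call $\pi_i$ minus the length of a path from $i$ the value of that path. On a path that uses an edge with no length yet, the first such edge leaves an unselected node and will get length at least $\delta$. So the final value of the path is below $1-h\delta$. This proves the claim for the nodes selected at stage $h$, and it also proves the hypothesis for the next stage.

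**Proof of (4).** Fix $q\in(0,1)$ and let $S_q=\{i:\pi_i>q\}$. For $e=(i,j)$:

- cut $e$ *online* if $a_i-x_e\le q<a_i$;
- cut $e$ *late* if $a_i-y_e\le q<a_i-x_e$;
- keep $e$ otherwise.

The set $\{j:a_j>q\}$ contains $S_q$. No kept edge leaves it, because $a_j\ge a_i-y_e$. So its size bounds the number of nodes reached from $S_q$ along kept edges.

The online cuts are determined when the edge is examined, and the late cuts at the end of its stage. Let $J_h$ be $-\log\mathbb E_{\theta_{ic}}e^{-\beta R(\tilde c,S_q)}$ with the edges of stages before $h$ fixed to their decided states. Given those stages, $J_{h+1}$ is a nondecreasing function $J$ of the states on $E_h$, and $e^{-J_h}=\mathbb E_{\theta_{ic}}e^{-J}$. Put

$$J^\Lambda(c)=\min_{c'\le c}\{J(c')+\Lambda\cdot(c-c')\}.$$

This function is also nondecreasing: a choice $c'$ for a larger argument can be replaced by $c'\wedge c$. Bounding a maximum by a sum, and summing over $c\ge c'$ first,

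$$\mathbb E_{\theta_{ic}}e^{-J^\Lambda}\le e^{-J_h}\prod_{e\in E_h}\Big(1+\frac{p_ee^{-\Lambda_e}}{1-p_e}\Big)\le\exp\Big(-J_h+\delta\sum_{e\in E_h}w_e\Big).$$

Apply Lemma 2 to $J^\Lambda$ and the online cuts, and use the late cuts as the choice of $c'$. Conditionally on the earlier stages,

$$J_h\le\delta\sum_{e\in E_h}w_e+\mathbb E\Big[\sum_{e\in E_h\text{ cut online}}\kappa_e+\sum_{e\in E_h\text{ cut late}}\Lambda_e+J_{h+1}\Big].$$

Sum over $h$, noting that $J_0=U(S_q)$ and $J_{H+1}\le\beta|\{j:a_j>q\}|$. Then integrate over $q$. An edge is cut online for a set of $q$ of measure at most $x_e$, and late for a set of measure at most $\ell_e$. This gives (4).

**Step 3.** Let $\alpha=1/(B\sqrt T)$. An update raises $\ell_e^t$ by at most $1$, and it lowers $\ell_e^t$ when $\ell_e^t\ge1$, since then $\varphi_e^t=0$. So $\ell_e^t\le2$ throughout. Summing $\ell_e^{t+1}\ge\ell_e^t+\alpha(\varphi_e^t-\Lambda_e)$ gives

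$$0\le\frac1T\sum_t\varphi_e^t\le\Lambda_e+\frac2{\alpha T}\le\Lambda_e+1.\tag{6}$$

Summing $(\ell_e^{t+1})^2\le(\ell_e^t)^2+2\alpha\ell_e^t(\varphi_e^t-\Lambda_e)+\alpha^2B^2$ gives

$$\frac1T\sum_t(\Lambda_e-\varphi_e^t)\,\ell_e^t\le\frac{\alpha B^2}2\le\frac{\delta W}m.$$

Given the lengths already chosen and $\ell=\ell^t$, the final flow of the actual run has the same law as $\varphi^t$. Therefore

$$\mathbb E[(\Lambda-\varphi)\cdot\ell]\le\delta W.\tag{7}$$

For the same reason, the average in (6) is an unbiased estimate of the final $\varphi_e$, given the earlier stages and $x$ on $E_h$.

**Step 2.** Let each $z_e\in[\delta,1]$ be determined by the order and the prices up to and including $e$. We claim that

$$\mathbb E[(\kappa-\varphi)\cdot(x-z)]\le\delta W.\tag{8}$$

If $\kappa_e=0$, then $x_e=1$ and $\varphi_e=0$, so the term of $e$ vanishes. Otherwise (6) gives $|\kappa_e-\hat\varphi_e^{\,r}|\le\kappa_e+\Lambda_e+1$. Telescoping $(x_e^r-z_e)^2$, as usual for projected gradient descent, yields

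$$\frac1K\sum_{r=1}^K(\kappa_e-\hat\varphi_e^{\,r})(x_e^r-z_e)\le\frac{\kappa_e+\Lambda_e+1}{\sqrt K}.\tag{9}$$

Condition on everything generated before trial $r$ for $e$, except the index $r^*$ of the current stage. This fixes $\kappa_e$, $x_e^r$ and $z_e$, and leaves $r^*$ uniform. Within the stage, the first $r$ proposals of an edge depend on earlier edges only through their first $r$ proposals. So the trial generates $x^r$ on the rest of $E_h$ with the same law as the actual run. The conditional mean of $\hat\varphi_e^{\,r}$ is therefore that of the final $\varphi_e$ given $r^*=r$.

It follows that the left side of (9), taken as zero when $\kappa_e=0$, has mean $\mathbb E[(\kappa_e-\varphi_e)(x_e-z_e)]$. This mean is at most

$$\frac{w_e+p_e(\Lambda_e+1)}{\sqrt K}\le\frac{(3+\log H)\,w_e}{\sqrt K}\le\delta w_e,$$

which proves (8).

**Proof of (5).** Let $c^*$ be the optimal decisions of Lemma 2 for $J=\beta R(\cdot,X)$, made in the order of the actual run. Put $z_e=\max(\delta,1-c_e^*)$. Then $\Psi(1_X,z)\le\beta R(c^*,X)$ and $\mathbb E\,\kappa\cdot z\le\mathbb E\,\kappa\cdot(1-c^*)+\delta W$. By (3),

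$$\begin{aligned}U(X)+\delta W&\ge\mathbb E[\kappa\cdot z+\Psi(1_X,z)]\\&\ge\mathbb E[\kappa\cdot z+\Psi(\pi,y)+s\cdot(1_X-\pi)-\varphi\cdot(z-x-\ell)]\\&=\bar C+\bar s\cdot(1_X-\pi)-\mathbb E[(\kappa-\varphi)\cdot(x-z)]-\mathbb E[(\Lambda-\varphi)\cdot\ell].\end{aligned}$$

Now apply (7) and (8). ∎

#### B.3 Proof of Theorem 2

The outputs $C$ and $s$ have polynomially bounded second moments. So their means can be estimated to inverse polynomial accuracy by repeated runs.

**(a)** Take $\pi=1_S$ and $X=S$. Then (4) and (5) give $|\bar C-U(S)|\le3\delta W$. Choose $H=\lceil4/\epsilon\rceil$.

**(b)** An error of $\epsilon W$ per evaluation is too large for the ordinary greedy algorithm. We instead extract a whole vector of marginal gains from $\bar s$, and use the continuous greedy algorithm of [Calinescu et al., 2011]. Let $L=\lceil20/\epsilon\rceil$ and $\delta=L^{-3}$.

*Marginal gains.* Put $\Delta_v(A)=U(A\cup v)-U(A\setminus v)$, which is nonincreasing in $A$ by Lemma 1. Let $w_v^+$ and $w_v^-$ be the total weights of the edges out of and into $v$. If all edges out of $v$ are dead, seeding $v$ adds at most one node. If all edges into $v$ are dead, it adds at least one. Restricting the expectations defining $U(A\cup v)$ and $U(A\setminus v)$, respectively, to these events gives

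$$\beta-w_v^-\le\Delta_v(A)\le\beta+w_v^+.\tag{10}$$

Put $d_v=w_v^++w_v^-$, so that $\sum_vd_v=2W$.

For $A\subseteq A'$, run Algorithm 1 with $\pi=(1_A+1_{A'})/2$. Let $\sigma(X)\ge0$ be the slack in (5). By (4), $\sigma(A)+\sigma(A')\le8\delta W$. For any $Z\subseteq A'\setminus A$, compare (5) at $A$ and $A\cup Z$, and at $A'\setminus Z$ and $A'$. With submodularity this gives

$$\sum_{v\in Z}\Delta_v(A')-\sigma(A')\le\sum_{v\in Z}\bar s_v\le\sum_{v\in Z}\Delta_v(A)+\sigma(A).$$

Take for $Z$ the nodes with $\bar s_v<\Delta_v(A')$, and then those with $\bar s_v>\Delta_v(A)$. We obtain

$$\sum_{v\in A'\setminus A}|\bar s_v-\Delta_v(A)|\le8\delta W+\sum_{v\in A'\setminus A}\big(\Delta_v(A)-\Delta_v(A')\big).\tag{11}$$

*Smoothing.* Give the nodes independent uniform labels in $\{1,\dots,L^2\}$, and let $Q_j$ be the nodes with label at most $j$. Draw $j$ uniformly from $\{1,\dots,L\}$. The function $\bar U(S)=\mathbb E\,U(S\cup Q_{j-1})$ is nondecreasing and submodular.

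For $\xi\in[0,1]^V$, let $S_\xi$ contain each $v$ independently with probability $\xi_v$. Put $A=S_\xi\cup Q_{j-1}$ and $A'=S_\xi\cup Q_j$, and define

$$\begin{aligned}\nu_v&=\mathbb E[\bar U(S_\xi\cup v)-\bar U(S_\xi)]=\mathbb E\big[(L^2-j+1)\,1_{v\in A'\setminus A}\,\Delta_v(A)\big],\\\hat\nu_v&=\mathbb E\big[(L^2-j+1)\,1_{v\in A'\setminus A}\,\bar s_v\big].\end{aligned}$$

The second expression for $\nu_v$ holds because $\Delta_v$ ignores the membership of $v$ itself. By the same fact and (11),

$$\|\hat\nu-\nu\|_1\le8L^2\delta W+\sum_v\mathbb E[\Delta_v(A)-\Delta_v(A')]\le\frac{10W}L.$$

In the last step, the term of $v$ telescopes over $j$ and is at most $d_v/L$ by (10). Sampling therefore estimates $\nu$ within $11W/L$ in the $\ell_1$ norm.

*Ascent.* Let $\Gamma(\xi)=\mathbb E\bar U(S_\xi)$, and let $S^*$ maximize $U$ among sets of $k$ nodes. Start at $\xi=0$. In each of $M=nL$ steps, add $1/M$ to the $k$ coordinates with the largest estimates of $\nu_v$. We have

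$$\partial_v\Gamma\ge\nu_v,\qquad|\partial_u\partial_v\Gamma|\le d_v,\qquad\sum_{v\in S^*}\nu_v\ge\bar U(S^*)-\Gamma(\xi).$$

So each step gains at least $\frac1M(\bar U(S^*)-\Gamma(\xi)-12W/L)$. At the end,

$$\Gamma(\xi)-\bar U(\emptyset)\ge\gamma\big(\bar U(S^*)-\bar U(\emptyset)\big)-12W/L.$$

Randomized pipage rounding [Calinescu et al., 2011] turns $\xi$ into a set $S$ of exactly $k$ nodes with $\mathbb E\bar U(S)\ge\Gamma(\xi)$. It uses no function values.

Let $\tau=\mathbb P(v\in Q_{j-1})\le1/(2L)$. By (10), every set of $k$ nodes satisfies

$$\big|\bar U(S)-\bar U(\emptyset)-(U(S)-\beta\tau k)\big|\le4\tau W\le2W/L.$$

Hence $\mathbb EU(S)\ge\gamma U(S^*)-16W/L$. Since $\beta k\le U(S)\le\beta k+W$, each rounding gives $U(S)\ge\mathbb EU(S)-W/L$ with probability at least $1/(L+1)$. Repeat the rounding, evaluate each set within $W/L$ by part (a), and keep the best. ∎

### C Proofs for Section 4

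#### C.1 Proof of Theorem 3

It suffices to prove the theorem for small $\epsilon$, with $O(\epsilon)$ in place of $\epsilon$. Consider the values of $\beta$ for which $x=\rho/\beta$ is a multiple of $\epsilon$ in $(0,n+1]$. Suppose that for some $K_0\ge1$ and each such $\beta$ we can find a set $S_\beta$ of $k$ nodes and a number $L_\beta$ with

$$F_{\beta/K_0}(S_\beta)\ge L_\beta\ge(\gamma-\epsilon)\min\Big\{\max_{|S|=k}F_\beta(S),\ (1+1/\epsilon)x\Big\}-\epsilon x.\tag{12}$$

Put $\rho'=(\gamma-2\epsilon)\rho/K_0$. By (2), $f^{\rho'}(S_\beta)\ge L_\beta-(\gamma-2\epsilon)x$. Return the set for which this lower bound is largest.

Let $S^*$ be optimal, let $\beta^*$ attain the maximum in (2) for $S^*$, and put $x^*=\rho/\beta^*\in[0,n]$. Take the least grid point $x\ge\max(x^*,\epsilon\,\mathrm{OPT}_\rho)$. Since $\mathrm{OPT}_\rho\ge1$, we have $x\le x^*+2\epsilon\,\mathrm{OPT}_\rho$. Also $F_\beta(S^*)\ge F_{\beta^*}(S^*)=\mathrm{OPT}_\rho+x^*$. So both entries of the minimum in (12) are at least $(1-2\epsilon)\mathrm{OPT}_\rho+x$. The returned set therefore has

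$$f^{\rho'}(S)\ge(\gamma-\epsilon)(1-2\epsilon)\,\mathrm{OPT}_\rho.$$

It remains to establish (12) in each case.

**(a)** Apply Theorem 1 with accuracy $\epsilon'=\epsilon/5$ and $\eta=\min\{1/6,\ \epsilon'\rho/(4n+4)\}$. This $\eta$ is admissible for every grid point. Run the greedy algorithm on $g^{\lambda_2}$ with sampled values. It gives $S_\beta$ and a number between $(\gamma-\epsilon')\max_{|S|=k}g^{\lambda_2}(S)$ and $g^{\lambda_2}(S_\beta)$. Let $L_\beta$ be this number divided by $1+\epsilon'$.

The right inequality of Theorem 1 gives the lower bound in (12). The left inequality, applied at $\beta/K_0$ with $K_0=2e^{3/\epsilon'}\log(1/\eta)$, gives the upper bound. Finally, $K_0=O_\epsilon(\log(2+n/\rho))$.

**(b)** If $W=\infty$, there is nothing to prove. If $\rho\ge W$, then $\mathrm{OPT}_\rho=k$ and any set of $k$ nodes will do. Otherwise $\beta$, $W$ and $1/W$ are polynomially bounded in $N$. Both parts of Theorem 2, with accuracy $\epsilon\rho/(3W)$, give (12) with $K_0=1$.

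**(c)** Let $t_0=(1+1/\epsilon)\rho$. The function $\min(U_\beta,t_0)$ is nondecreasing and submodular. It equals $-\log\max(\mathbb Ee^{-\beta R},e^{-t_0})$, so $N^{O(1)}e^{2t_0}$ simulations estimate it within $\epsilon\rho/(4k)$. The greedy algorithm then gives (12) with $K_0=1$. ∎

#### C.2 Proof of Theorem 4

Fix a rational $\eta>0$ that is small in terms of $\epsilon$. By [Feige, 1998], it is NP-hard to distinguish set systems in which $k$ sets cover all $u$ items from those in which any $k$ sets cover at most $(\gamma+\eta)u$. By duplicating items, assume that $k\le\eta u$ and that $a:=(1+\eta)\rho/u$ is small in terms of $\eta$.

Take a complete directed graph on $n_0$ nodes, where $n_0$ is a large fixed power of the instance size. Give its edges probability

$$p=\frac{1+(1+\eta)a/2}{n_0}.$$

Identify the items with $u$ of its nodes. For each set, add a node with sure edges to its items. Put $M=\lfloor a^2n_0\rfloor$.

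*Suppose that $S$ covers all items.* Explore the complete graph one reached node at a time, and let $Y$ count the reached nodes not yet explored. For small $a$,

$$(n_0-M)\,p\,(1-e^{-a})\ge a\big(1+\eta a/2-O(a^2)\big)\ge a.$$

So $e^{-aY}$ is a supermartingale until $M$ nodes are reached, and $\mathbb P(R<M)\le e^{-au}=e^{-(1+\eta)\rho}$. For $\beta=C_0/M$ with a large constant $C_0$, it follows that $U_\beta(S)\ge(1+\eta/2)\rho$. By (2), $f^\rho(S)=\Omega(M)$.

*Suppose that the set nodes in $S$ cover at most $(\gamma+\eta)u$ items.* Then $R-k$ is dominated by the total progeny of at most $(\gamma+2\eta)u$ independent branching processes with offspring law $\mathrm{Bin}(n_0,p)$. Put $a'=(1+3\eta)a$ and $b=a^3$. Then

$$b-n_0\log\big(1-p(1-e^{-a'})\big)=a'\big(1-\eta a+O(a^2)\big)\le a'.$$

By induction on the number of generations, the total progeny $Z$ of one process satisfies $\mathbb Ee^{-bZ}\ge e^{-a'}$. Hence

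$$U_b(S)\le bk+a'(\gamma+2\eta)u\le(\gamma+\epsilon)\rho=:\rho'.$$

The tilted distribution has $b\,\mathbb E_\theta R+D(\theta)=U_b(S)$. So it lies in the ball of radius $\rho'$, and $f^{\rho'}(S)\le\rho'/b=O(u^3)$.

For large $n_0$, the quantity $n^{-1+\epsilon}M$ is much larger than $u^3$. On a coverable instance, a set with the stated guarantee must therefore cover more than $(\gamma+\eta)u$ items. This distinguishes the two cases. ∎

### D Proof of Theorem 5

**Sufficiency.** Lemma 1 covers $\beta\in(0,\infty)$, and taking limits covers $0$ and $\infty$. For $\beta=-\infty$, the function counts the nodes reachable from $S$ in $G$, which is submodular. Mixtures preserve submodularity.

**Necessity.** Let $X$ and $Y$ be independent, bounded, nonnegative and integer-valued, and let $M$ be the maximum of $X$. Build a path of $M$ edges from a node $r$, giving edge $i$ probability $\mathbb P(X\ge i\mid X\ge i-1)$. The influence of $r$ has the law of $1+X$. Build a disjoint path from $r'$ for $Y$. Submodularity for the sets $\{r\}$ and $\{r'\}$ gives $\Phi(X+Y)\le\Phi(X)+\Phi(Y)$.

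Now add a node $v$ with sure edges to the $M$ nodes after $r$. Submodularity for $\{r,v\}$ and $\{r,r'\}$ gives

$$(M+2)+(2+\Phi(X+Y))\ge(M+3+\Phi(Y))+(1+\Phi(X)).$$

So $\Phi$ is additive over independent sums.

By [Mu et al., 2021, Theorem 2], every law-invariant monotone functional on these random variables that fixes constants and is additive over independent sums has the form $\int\Phi_\beta\,d\mu(\beta)$, for a probability measure $\mu$ on $[-\infty,\infty]$. It remains to show that $\mu((-\infty,0))=0$.

Take an edge $r\to x$ with probability $M^{-2}$ and state $\zeta$. Add sure edges from $x$ to nodes $u$ and $v$, each of which begins its own sure path of $M$ nodes. Put $h_\beta(j)=\Phi_\beta(j\zeta)$. Submodularity for $\{r,u\}$ and $\{r,v\}$ says that

$$\int\big[\,2h_\beta(M+1)-h_\beta(2M+1)-h_\beta(1)\,\big]\,d\mu(\beta)\ge0.$$

For $\beta\ge0$, the integrand is at most $2(M+1)/M^2\le4$. For $\beta<0$, it is nonpositive, because $h_\beta$ is convex. For each fixed finite $\beta<0$, it equals $1-2(\log M)/|\beta|+o(1)$, which tends to $-\infty$ as $M\to\infty$. By Fatou's lemma, the inequality fails for large $M$ unless $\mu((-\infty,0))=0$. ∎
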